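# Logarithmic Cost and Large Distortion in Regularized Matching with the Energy Distance Kernel.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufadene, Feydy and Vialard obtain bi-Lipschitz registrations from the Energy-Distance kernel by penalizing the total variation (TV) of the momentum: a flow of TV cost $T$ is $e^T$-bi-Lipschitz. We show that in dimension $d\ge2$ this guarantee is sharp up to a constant factor, even for minimizers and nearly isometric data. For $\varepsilon\le1/10$ and $n$ a multiple of five with $n\varepsilon$ large, we construct two $n$-point clouds related by a diffeomorphism whose differential is within $2\varepsilon$ of the identity. Their matching cost is $\log(n\varepsilon)+O(1)$, and every optimal map has Lipschitz constant of order $n\varepsilon$. This holds for exact matching, and for penalized matching with a small enough regularization weight. We also show that any two $n$-point clouds in the unit ball whose pairwise distances agree up to a factor $D$ can be matched at cost $O_d(\log(nD))$. For a grid with random sign noise of fixed small relative size, this order is sharp with high probability, and all nearly optimal exact matchings distort distances by at least $n^{1/2-o(1)}$ between two times of the flow.

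## 1. Introduction

Large deformation methods register one shape onto another by the flow of a vector field of least energy [You10]. Much of their appeal lies in the regularity of the map they return. Boufadene, Feydy and Vialard [BFV25] proposed to build the field from the Energy-Distance (ED) kernel $K(x)=-|x|$, which has no scale parameter and admits fast sliced approximations. This kernel is rough enough for landmarks to collide at finite energy (see also [HPS25]). They therefore penalize the momentum $\Gamma_t$ of the field $v_t=K\star\Gamma_t$, either in total variation or in $L^2$. In both models, the regularity of the final map $\psi_1$ comes from the Grönwall estimate
$$\max\big(\operatorname{Lip}\psi_1,\operatorname{Lip}\psi_1^{-1}\big)\le e^T,\qquad T=\int_0^1|\Gamma_t|_{TV}\,dt. \tag{1.1}$$

In this paper, we ask whether minimizers do better than (1.1). One might expect so when the target is a slight perturbation of the source, since a map close to the identity then fits the data. In dimension $d\ge2$ the answer is negative. The penalty can make strongly distorted flows exponentially cheaper than nearly isometric ones.

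**Main contribution:** Our main result is an example with $n$ points and a perturbation of relative size $\varepsilon$, where $n\varepsilon$ is large (Theorem 3.2). Matching it with bounded distortion costs at least a constant times $n\varepsilon$, whereas the optimal cost is $\log(n\varepsilon)+O(1)$. Every minimizer of the TV model, exact or with a small enough regularization weight, satisfies
$$\operatorname{Lip}\psi_1\asymp e^T\asymp n\varepsilon .$$

Three further results show how widely the mechanism applies.

- Any two clouds in the unit ball whose pairwise distances agree up to a factor $D$ can be matched at cost $O_d(\log(nD))$ (Theorem 2.1).
- For any cloud, fitting random sign noise smaller than a tenth of the minimal spacing obeys a trade-off between cost and distortion, with high probability (Theorem 4.1). For a grid with noise of fixed relative size, the cost has order $\log n$, and nearly optimal flows have distortion at least $n^{1/2-o(1)}$ between two times.
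- On our example with $\varepsilon$ fixed, nearly optimal exact matchings of the $L^2$ model have this last defect too (Theorem 3.5).

**Main challenges:** The closest earlier result is one-dimensional. Cheng, Li, Lin and Shen [CLLS26] interpret the minimal time of a controlled flow as a sub-Finsler distance. For ReLU fields on an interval, they compute it as the total variation of $\log\psi'$. Accordingly, on the line the cost of noisy data grows linearly in $n$ (Remark 2.7). We know of no earlier estimate of its growth for the models of [BFV25] when $d\ge2$.

Our upper bounds conjugate a cheap move by a squeeze. This idea is classical in the study of distortion in groups [CF06], and it was used for Sobolev metrics in [JM19, BM21]. Letting one coordinate label the points while the others move is standard for neural ODEs [RZ23].

The main difficulty is to constrain all minimizers without computing any of them. For the example, we prove a growth estimate for angles whose exponent matches the construction exactly. For random data, we combine a counting argument with adaptive piecewise polynomial approximation in the manner of [BS67].

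**Structure of the paper:** After fixing the setting, we prove the logarithmic upper bound in Section 2. Section 3 treats the example in both models. Section 4 treats random perturbations of arbitrary clouds.

**Perspectives:** We prove distortion of the *final* map only for the example in the TV model. Whether it occurs for grids, or in the $L^2$ model, remains open. Our statements concern the exact kernel in continuous time, and the constants are not optimized. They also concern fits accurate enough to resolve the perturbation: with a fixed regularization weight and a bounded loss, (1.1) is uniform in $n$.

### 1.1. Regularized flows.

Throughout, $d\ge2$ and $\Omega=\overline B(0,2)$. The letters $c,C$ denote positive constants depending only on $d$. A *cloud* is a tuple $X=(x_1,\dots,x_n)$ of $n\ge2$ distinct points, and $\mu_X=\frac1n\sum_i\delta_{x_i}$. Between two such measures, $W_1$ and $W_\infty$ are the least mean and the least maximal displacement over all relabelings. For a vector measure $\Gamma$, we write $|\Gamma|$ for its variation measure and $|\Gamma|_{TV}$ for the mass of $|\Gamma|$.

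**Definition 1.1.** A *control* consists of a measurable family $(\Gamma_t)_{t\in[0,1]}$ of $\mathbb R^d$-valued measures supported in a common compact set, and a translation term $\alpha\in L^1([0,1],\mathbb R^d)$. We set
$$v_t=K\star\Gamma_t+\alpha_t,\qquad \tau(t)=\int_0^t|\Gamma_s|_{TV}\,ds,$$
and require the *cost* $T=\tau(1)$ to be finite. The control is *strict* if $\alpha=0$ and every $\Gamma_t$ has zero total mass and support in $\Omega$.

Since $\operatorname{Lip}v_t\le|\Gamma_t|_{TV}$, a control has a unique flow $\psi_{s,t}$ from time $s$ to time $t$. By Grönwall's lemma, as in [BFV25, Section 3.2],
$$\operatorname{Lip}\psi_{s,t}\le e^{|\tau(t)-\tau(s)|}. \tag{1.2}$$
We write $\psi_t=\psi_{0,t}$ and define the *distortion* of the flow by
$$\Lambda=\sup_{s,t\in[0,1]}\operatorname{Lip}\psi_{s,t}\in[1,e^T].$$
Reversing or reparametrizing time preserves the cost, and costs add under concatenation.

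The zero-mass constraint and the translation term appear in some formulations of [BFV25] and not in others. To cover them all, we prove the TV upper bounds with strict controls and the lower bounds for all controls. Fix any class of controls containing the strict ones. Over this class, let $d_{TV}(X,Y)$ be the infimum of the costs of *exact matchings*, meaning controls with $\psi_1(x_i)=y_i$ for all $i$.

The penalized problem of [BFV25, Section 3.3.1] is to minimize
$$E^\beta=\mathcal L(\psi_{1\#}\mu_X,\mu_Y)+\beta\int_0^1|\Gamma_t|_{TV}^2\,dt,\qquad\beta>0 .$$
We assume that $\mathcal L\ge0$, that $\mathcal L(\nu,\nu)=0$, and that $\mathcal L(\mu_k,\nu)\to0$ implies $\mu_k\to\nu$ weakly. The Wasserstein and ED losses have these properties.

**Lemma 1.2.** *Suppose that $X$ and $Y$ have a strict exact matching of cost $T_*$, and let $b>0$. For all small enough $\beta$, every minimizer of $E^\beta$ satisfies $T\le T_*$ and $W_\infty(\psi_{1\#}\mu_X,\mu_Y)\le b$.*

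*Proof.* Run at constant speed, the given matching has $E^\beta=\beta T_*^2$. By Cauchy–Schwarz, a minimizer therefore satisfies $\mathcal L+\beta T^2\le\beta T_*^2$. We may assume that the balls $B(y_i,b)$ are disjoint. When $\mathcal L$ is small enough, each has positive mass for $\psi_{1\#}\mu_X$, so each contains exactly one point of $\psi_1(X)$. ∎

### 1.2. Increments of the kernel.

For $x\ne y$, we have
$$|y-z|-|x-z|=\omega_{x,y}(z)\cdot(y-x),\qquad \omega_{x,y}(z)=\frac{(x-z)+(y-z)}{|x-z|+|y-z|}. \tag{1.3}$$
The vector $\omega_{x,y}(z)$ is a convex combination of the unit vectors pointing from $z$ to $x$ and to $y$, an undefined vector having weight zero. Put $\omega_o(z)=(o-z)/|o-z|$, with $\omega_o(o)=0$. The inequality $\big|\frac a{|a|}-\frac b{|b|}\big|\le\frac{2|a-b|}{|b|}$ gives
$$|\omega_{x,y}(z)-\omega_o(z)|\le2\min\Big(1,\frac{\rho}{|z-o|}\Big)\qquad\text{for }x,y\in\overline B(o,\rho). \tag{1.4}$$

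## 2. Matching two clouds at logarithmic cost.

This section is devoted to the following estimate.

**Theorem 2.1.** *Let $X,Y$ be clouds of $n$ points in the closed unit ball. Let $D\ge1$ be the least number such that $D^{-1}|x_i-x_j|\le|y_i-y_j|\le D|x_i-x_j|$ for all $i,j$. Then*
$$\log D\le d_{TV}(X,Y)\le C\log(nD),$$
*and the upper bound is achieved by a strict control.*

The lower bound follows from (1.1). For the upper bound, we first show that clouds close to a line are cheap to rearrange. We then squeeze general clouds into that position.

### 2.1. Interpolation on needles.

Fix a unit vector $\theta$. We call $\theta\cdot x$ the *abscissa* of $x$, and write $x^\perp=x-(\theta\cdot x)\theta$.

**Definition 2.2.** Points $z_1,\dots,z_k$ with abscissae $a_1<\dots<a_k$ form an *$\eta$-needle* if $|z_{i+1}^\perp-z_i^\perp|\le\eta(a_{i+1}-a_i)$ for all $i<k$. For scalar or vector data $u=(u_i)$, we set
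$$[u]=\max_{i<k}\frac{|u_{i+1}-u_i|}{a_{i+1}-a_i}.$$

**Lemma 2.3.** *Consider an $\eta$-needle with $\eta^2\le1/(4k)$. For all data $u$, there are a unique zero-mass measure $\Gamma=\sum_jp_j\delta_{z_j}$ and a unique constant $\alpha$ such that $K\star\Gamma(z_i)+\alpha=u_i$ for all $i$. The coefficients depend continuously on the needle and the data, and*
$$|\Gamma|_{TV}\le2k[u].$$

*Proof.* Parametrize zero-mass measures by the partial sums $P_i=\sum_{j\le i}p_j$, $i<k$. Then $|\Gamma|_{TV}\le2k\max_i|P_i|$.

If $j\le i$, both $z_i-z_j$ and $z_{i+1}-z_j$ lie in the cone $\{|x^\perp|\le\eta\,\theta\cdot x\}$. A unit vector in this cone has abscissa at least $1-\eta^2/2$ and transverse part at most $\eta$. If $j>i$, both vectors lie in the opposite cone. By (1.3), the quotient
$$\frac{|z_{i+1}-z_j|-|z_i-z_j|}{a_{i+1}-a_i}$$
is thus within $2\eta^2$ of $1$ for $j\le i$, and within $2\eta^2$ of $-1$ for $j>i$.

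Let $s_i=(K\star\Gamma(z_{i+1})-K\star\Gamma(z_i))/(a_{i+1}-a_i)$. We obtain
$$|s_i+2P_i|\le2\eta^2|\Gamma|_{TV}\le\max_j|P_j|,$$
so $\max|P_i|\le\max|s_i|$. The linear map $P\mapsto s$ is therefore injective, hence bijective. The data prescribe $s$, with $\max|s_i|=[u]$, and then determine $\alpha$. Continuity follows from that of matrix inversion. ∎

Let $\mathcal B=\overline B(0,3/2)$ and $\eta_n=1/(4(n+2))$. A cloud of $n$ points in $\mathcal B$ is *thin along $\theta$* if, together with the two points $\pm2\theta$, it can be ordered into an $\eta_n$-needle.

**Proposition 2.4.** *Let $Z,\tilde Z$ be thin along $\theta$, with $\theta\cdot z_i=\theta\cdot\tilde z_i$ for all $i$. They have a strict exact matching of cost at most $2$.*

*Proof.* Put $k=n+2$ and $\eta=\eta_n$. Every cloud $(1-t)Z+t\tilde Z$ is thin. On the corresponding needle, prescribe the values $u_i=\tilde z_i-z_i$ at the points of the cloud and $0$ at $\pm2\theta$. Then $[u]\le2\eta$, and Lemma 2.3 gives $(\Gamma,\alpha)$ with $|\Gamma|_{TV}\le1$. It remains to remove $\alpha$.

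Write $\Gamma=\sum_jp_j\delta_{\zeta_j}$. Adding the equations at $\pm2\theta$ and using the zero mass, we get
$$2\alpha=\sum_jp_j\big(|\zeta_j+2\theta|+|\zeta_j-2\theta|-4\big).$$
Each bracket lies in $[0,2\eta^2]$, so $|\alpha|\le\eta^2|\Gamma|_{TV}$.

Apply the same reasoning to the scalar data equal to $1$ on the cloud and $0$ at $\pm2\theta$, whose seminorm is at most $2$. This gives $(\Gamma^0,\alpha^0)$ with $|\Gamma^0|_{TV}\le4k$ and $|\alpha^0|\le4k\eta^2\le1/2$. The measure
$$\Gamma_t=\Gamma+\frac{\alpha}{1-\alpha^0}\,\Gamma^0$$
has zero mass, support in $\Omega$, and norm at most $1+8k\eta^2\le2$. Its field equals $u_i$ at $(1-t)z_i+t\tilde z_i$. These segments are therefore trajectories of its flow. ∎

### 2.2. Compression by a dipole.

The zero-mass measure $\frac12\theta(\delta_{-2\theta}-\delta_{2\theta})$ has norm one. It generates the field $V(x)\theta$, where
$$V(x)=-\tfrac12\big(|x+2\theta|-|x-2\theta|\big)=-\kappa(x)\,\theta\cdot x$$
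and
$$\kappa(x)=\frac4{|x+2\theta|+|x-2\theta|}\ge\Big(1+\frac{|x|^2}4\Big)^{-1/2}. \tag{2.1}$$
Its flow $\Phi_t^\theta$ at time $t$ is the final map of a strict control of cost $t$. It preserves $x^\perp$ and decreases $|\theta\cdot x|$, so it maps $\mathcal B$ into itself.

**Lemma 2.5.** *On $\mathcal B$, the function $g_t=\theta\cdot\Phi_t^\theta$ satisfies $|g_t|\le\frac32e^{-4t/5}$ and $|\nabla g_t|\le4e^{-t/2}$.*

*Proof.* The first bound holds because $\kappa\ge4/5$ on $\mathcal B$. On this ball we also have $|x\pm2\theta|\le7/2$ and $|\nabla\kappa|\le1/2$. Hence
$$\partial_\theta V=-\frac12\Big(\frac{2+\theta\cdot x}{|x+2\theta|}+\frac{2-\theta\cdot x}{|x-2\theta|}\Big)\le-\frac12,\qquad|(\nabla V)^\perp|\le\frac{|\theta\cdot x|}2 .$$
Along the flow, $\partial_t\nabla g_t=(\partial_\theta V)\nabla g_t+(\nabla V)^\perp$. Therefore
$$|\nabla g_t|\le e^{-t/2}\Big(1+\frac34\int_0^\infty e^{-3s/10}\,ds\Big)\le4e^{-t/2}.\qquad∎$$

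**Proposition 2.6.** *Let $Z,\tilde Z$ be clouds in $\mathcal B$ with the same abscissae $a_i$. Suppose that $|z_i-z_j|$ and $|\tilde z_i-\tilde z_j|$ are at most $A|a_i-a_j|$ for all $i,j$. Then they have a strict exact matching of cost at most $C\log(nA)$.*

*Proof.* Complete $\theta$ to an orthonormal basis $\theta,\theta_2,\dots,\theta_d$, and put $\Phi=\Phi_t^{\theta_d}\circ\dots\circ\Phi_t^{\theta_2}$. This map preserves abscissae. Each factor changes only one coordinate and is $5$-Lipschitz on $\mathcal B$. By Lemma 2.5, the supremum and the Lipschitz constant of $\Phi^\perp$ on $\mathcal B$ are at most $Ce^{-t/2}$.

Thus $\Phi(Z)$ and $\Phi(\tilde Z)$ are thin for $t=2\log(CnA)$, with $C$ large enough. Apply $\Phi$, then Proposition 2.4, then $\Phi^{-1}$. The cost is at most $2(d-1)t+2$. ∎

*Proof of Theorem 2.1.* For a uniformly random unit vector $\theta$ and $u\neq0$, we have $\mathbb P(|\theta\cdot u|\le s|u|)\le Cs$. A union bound for a random orthonormal pair gives $\theta\perp\theta'$ such that, for all $i,j$,
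$$|x_i-x_j|\le Cn^2|\theta\cdot(x_i-x_j)|,\qquad|y_i-y_j|\le Cn^2|\theta'\cdot(y_i-y_j)| .$$
Set $z_i=(\theta\cdot x_i)\theta+(\theta'\cdot y_i)\theta'\in\mathcal B$. Then
$$|z_i-z_j|\le(1+D)\min(|x_i-x_j|,|y_i-y_j|).$$
Proposition 2.6 applies with $A=Cn^2D$ to $(X,Z)$ along $\theta$, and to $(Z,Y)$ along $\theta'$. ∎

**Remark 2.7.** The assumption $d\ge2$ is necessary. On the line, the logarithmic derivative of a gap between consecutive points is the mean of $v_t'$ over that gap. Moreover, $v_t'$ has variation $2|\Gamma_t|_{TV}$. If the $i$-th gap is multiplied by $\lambda_i$, it follows that $2T\ge\sum_i|\log(\lambda_{i+1}/\lambda_i)|$, a discrete counterpart of the formula in [CLLS26]. For equally spaced points moved alternately by $\pm\varepsilon$ times their spacing, with $\varepsilon\le1/10$, this sum has order $n\varepsilon$.

## 3. Minimizers that attain the Grönwall bound.

In this section, we construct nearly isometric data for which every optimal map has Lipschitz constant comparable to $e^T$.

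### 3.1. The example.

**Example 3.1 (Bent triples).** Let $m$ be a positive integer and $0<\varepsilon\le1/10$. Assume that $N:=m\varepsilon\ge2500$. Put
$$\ell=m^{-7},\qquad r=m^{-12},\qquad o_j=j\ell e_1\quad(-m<j\le2m).$$
The cloud $X$ consists of all the $o_j$, together with the points $o_j\pm re_1$ for $1\le j\le m$. It has $n=5m$ points. The cloud $Y$ is obtained by replacing $o_j$ with $o_j+\varepsilon re_2$ for $1\le j\le m$. Thus $m$ straight triples become slightly bent. The $2m$ outer points are needed only in Section 3.4.

Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$ and $|\nabla\chi|\le2$. The maps
$$x\mapsto x+t\varepsilon r\sum_{j=1}^m\chi\Big(\frac{x-o_j}r\Big)e_2,\qquad0\le t\le1,$$
form an isotopy from $X$ to $Y$ whose differentials are within $2\varepsilon$ of the identity. For odd $d$, a multiple of $K$ is a fundamental solution of $\Delta^{(d+1)/2}$, so this isotopy is even the flow of a strict control.

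We call a control *accurate* if
$$W_\infty(\psi_{1\#}\mu_X,\mu_Y)\le\varepsilon r/10 .$$
This allows both a small error and a relabeling of the points.

**Theorem 3.2.** *The clouds of Example 3.1 have the following properties.*

1. *We have $\log(N/48)\le d_{TV}(X,Y)\le\log(100N)+2$.*
2. *Every accurate control satisfies $e^T\ge N/48$ and $T\Lambda^2\ge cN$. If moreover $T\le2\log N$, then*
$$\operatorname{Lip}\psi_1\ge c\,N^4e^{-3T}.$$
3. *Every exact matching of cost at most $d_{TV}(X,Y)+1$ satisfies*
$$cN\le\operatorname{Lip}\psi_1\le e^T\le CN .$$
*So does every minimizer of $E^\beta$, when $\beta$ is small enough in terms of $X$, $Y$ and $\mathcal L$.*

The idea is as follows. Bending one triple by an angle $\varepsilon$ costs about $\varepsilon$, whatever its size, so bending them one by one costs about $N$. It is much cheaper to bend each by $1/m$ and then stretch transversally by a factor $N$. We must show that no competitor avoids this stretch, or undoes it before the final time.

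### 3.2. Growth of angles.

For three distinct points $x^-,x^0,x^+$, write $x^0-x^-=a\xi$ and $x^+-x^0=b\zeta$, with $a,b>0$ and unit vectors $\xi,\zeta$. Their *bend* is $q=|\xi-\zeta|$. The point $x^*=(bx^-+ax^+)/(a+b)$ lies strictly between $x^-$ and $x^+$, and
$$x^0-x^*=\frac{ab}{a+b}(\xi-\zeta),\qquad|x^0-x^*|\le q\min(a,b). \tag{3.1}$$
If $q\le1$, then $\xi\cdot\zeta\ge0$, so $\min(a,b)\le|x^+-x^-|$. Denoting by $\mathcal D$ the line through $x^\pm$, we get
$$\operatorname{dist}(x^0,\mathcal D)\le q\,|x^+-x^-|\qquad\text{if }q\le1. \tag{3.2}$$

The next lemma says that bends grow at rate at most $|\Gamma_t|_{TV}$, apart from a source term due to nearby momentum. The coefficient $1$ in this rate is essential.

**Lemma 3.3.** *Suppose that three distinct trajectories of a control stay within distance $\rho$ of a continuous curve $o(t)$ for $t\in[t_0,1]$, and that $q(t_0)=0$. Put*
$$w(t)=\int\min\Big(1,\frac\rho{|z-o(t)|}\Big)\,d|\Gamma_t|(z).$$
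*Then, for $t\ge t_0$,*
$$q(t)\le4\int_{t_0}^te^{\tau(t)-\tau(s)}w(s)\,ds .$$

*Proof.* Define a time-dependent matrix $M$ by $Mu=-\int(\omega_{o(t)}\cdot u)\,d\Gamma_t$. Write $\Gamma_t=\nu|\Gamma_t|$ with $|\nu|=1$. For orthonormal $u,u'$, Cauchy–Schwarz gives
$$|u\cdot Mu|+|u'\cdot Mu'|\le\int\big(|\omega_o\cdot u||\nu\cdot u|+|\omega_o\cdot u'||\nu\cdot u'|\big)\,d|\Gamma_t|\le|\Gamma_t|_{TV}. \tag{3.3}$$
Let $\Pi_\xi$ be the orthogonal projection onto the hyperplane normal to $\xi$. By (1.3) and (1.4),
$$|\dot\xi-\Pi_\xi M\xi|\le2w,\qquad|\dot\zeta-\Pi_\zeta M\zeta|\le2w .$$

The vectors $A=(\xi+\zeta)/2$ and $B=(\xi-\zeta)/2$ are orthogonal, with $1+\xi\cdot\zeta=2|A|^2$ and $1-\xi\cdot\zeta=2|B|^2$. Expanding, we find
$$\begin{aligned}(\xi-\zeta)\cdot(\Pi_\xi M\xi-\Pi_\zeta M\zeta)&=(\xi\cdot\zeta)(\xi\cdot M\xi+\zeta\cdot M\zeta)-\zeta\cdot M\xi-\xi\cdot M\zeta\\&=4\big(|A|^2\,B\cdot MB-|B|^2\,A\cdot MA\big).\end{aligned}$$
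By (3.3), this is at most $4|A|^2|B|^2|\Gamma_t|_{TV}\le q^2|\Gamma_t|_{TV}$. Hence
$$\dot q\le|\Gamma_t|_{TV}\,q+4w$$
almost everywhere on $\{q>0\}$. The inequality also holds almost everywhere on $\{q=0\}$, where $\dot q=0$ almost everywhere. Grönwall's lemma concludes. ∎

### 3.3. Proof of Theorem 3.2.

**Step 1: a cheap matching.** Apply $\Phi_{t}^{e_2}$ to $Y$, with $t=\log(100N)$. The points of the axis $\mathbb Re_1$ are fixed. The others stay within $2m^{-6}$ of the origin, where $\kappa\ge1-m^{-12}$ by (2.1). Since $tm^{-12}\le1$, their final heights are at most
$$\frac{e\,\varepsilon r}{100N}\le\frac r{24m}\le\eta_nr .$$
All gaps between abscissae along $e_1$ are at least $r$. The compressed cloud is thus thin along $e_1$, as is $X$, and their abscissae agree. Apply Proposition 2.4 and then reverse the compression. This is a strict exact matching of cost at most $\log(100N)+2$.

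**Step 2: the triples share the momentum.** Consider an accurate control. If $\Lambda>m^2$, then $T>2\log m\geq 2\log N$, and assertion 2 is immediate. We therefore assume $\Lambda\le m^2$.

For $1\le j\le m$, put $o_j(t)=\psi_t(o_j)$ and $x_j^\pm(t)=\psi_t(o_j\pm re_1)$. This triple stays within $\rho:=m^2r$ of $o_j(t)$. Let $q_j$ be its bend, and let $w_j$ be the function of Lemma 3.3 for the curve $o_j$ and this radius.

The points $o_j(t)$ are $\ell/m^2$-separated. Any $z$ is therefore at distance at least $\ell/(2m^2)$ from all of them but one. Since $r/\ell=m^{-5}$,
$$\sum_{j=1}^mw_j(t)\le\Big(1+m\,\frac{2m^4r}{\ell}\Big)|\Gamma_t|_{TV}=3|\Gamma_t|_{TV}. \tag{3.4}$$

At time $1$, the $j$-th triple is matched with three distinct points of $Y$. Their mutual distances are at most $2m^2r+\varepsilon r/5<\ell-2r$, so they form one of the bent triples. Let $\mathcal D_j$ be the line through $x_j^\pm(1)$. We claim that
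$$|x_j^+(1)-x_j^-(1)|\le3r,\qquad H_j:=\operatorname{dist}(o_j(1),\mathcal D_j)\ge\tfrac45\varepsilon r. \tag{3.5}$$
The first bound is clear. For the second, the three images lie within $H_j/2$ of a line. The vertices of the bent triple then lie within $H_j/2+\varepsilon r/10$ of that line, and of its orthogonal projection onto their plane. Their triangle has width $\varepsilon r$, its smallest altitude. Hence $H_j+\varepsilon r/5\ge\varepsilon r$.

**Step 3: the cost.** By (3.2) and (3.5), $q_j(1)\ge\varepsilon/4$. Set
$$I_j=\int_0^1e^{-\tau(t)}w_j(t)\,dt .$$
Lemma 3.3 gives $\varepsilon/4\le4e^TI_j$, and (3.4) gives $\sum_jI_j\le3$. Summing over $j$ yields $e^T\ge N/48$. With Step 1, this proves assertion 1.

**Step 4: cost against distortion.** Let $\bar x_j=(x_j^-+x_j^+)/2$. By (1.3),
$$\dot{\bar x}_j-v_t(\bar x_j)=-\frac14\int\big(\omega_{\bar x_j,x_j^+}-\omega_{x_j^-,\bar x_j}\big)\cdot(x_j^+-x_j^-)\,d\Gamma_t .$$
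By (1.4), its norm is at most $2\Lambda r\,w_j$. Divide $[0,1]$ into intervals $[t_{l-1},t_l]$ of cost at most one. Grönwall's lemma gives
$$\big|\bar x_j(t_l)-\psi_{t_{l-1},t_l}(\bar x_j(t_{l-1}))\big|\le2e\Lambda r\int_{t_{l-1}}^{t_l}w_j\,dt .$$
Apply $\psi_{t_l,1}$ to both points and sum over $l$. Since $\bar x_j(0)=o_j$ and $\bar x_j(1)\in\mathcal D_j$,
$$\tfrac45\varepsilon r\le|\bar x_j(1)-o_j(1)|\le2e\Lambda^2r\int_0^1w_j\,dt .$$
Summing over $j$ and using (3.4), we obtain $T\Lambda^2\ge cN$.

**Step 5: the final map.** Assume $T\le2\log N$, so that $e^T\le m^2$. We will straighten one triple at an early time by a tiny displacement, and show that it then stays almost straight.

Define $S$ by $e^S=240\,e^T/N$. Step 3 and $N\ge2500$ give $0<S<T$. Choose $t_0$ with $\tau(t_0)=S$, and set
$$I_j'=\int_{t_0}^1e^{S-\tau(t)}w_j(t)\,dt .$$
Again $\sum_jI_j'\le3$. Fix $j$ such that $I_j+I_j'\le6/m$.

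At time $t_0$, the points $x_j^\pm$ are within $e^Sr$ of $o_j(t_0)$. Lemma 3.3 gives $q_j(t_0)\le24e^S/m$. Let $x^*$ be the point associated with this triple in (3.1), and put $x^*(t)=\psi_{t_0,t}(x^*)$ for all $t\in[0,1]$. Then $|x^*-o_j(t_0)|\le24e^{2S}r/m$, so (1.2) gives
$$|x^*(0)-o_j|\le\frac{24\,e^{3S}r}m. \tag{3.6}$$

By convexity, we also have $|x^*-o_j(t_0)|\le e^Sr$. Thus $|x^*(t)-o_j(t)|\le e^Tr\le\rho$ for $t\ge t_0$. The triple $(x_j^-,x^*,x_j^+)$ is straight at time $t_0$. By Lemma 3.3, its final bend is at most
$$4e^{T-S}I_j'\le\frac{24}m\cdot\frac N{240}=\frac\varepsilon{10}.$$
By (3.2) and (3.5), $x^*(1)$ is within $3\varepsilon r/10$ of $\mathcal D_j$. Consequently,
$$|x^*(1)-o_j(1)|\ge\varepsilon r/2 .$$
Comparing with (3.6), we conclude that
$$\operatorname{Lip}\psi_1\ge\frac N{48\,e^{3S}}=\frac{N^4e^{-3T}}{48\cdot240^3}.$$
This completes assertion 2.

Finally, by Step 1 and Lemma 1.2, the controls in assertion 3 are accurate and satisfy $T\le\log(100N)+3\le2\log N$. Assertion 3 follows from assertion 2 and (1.1). ∎

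**Remark 3.4.** For these controls, $S$ is bounded. The pair that is pulled apart consists of a landmark and a point within $Cr/m$ of it, so the distortion occurs at the data. Taking $\varepsilon=m^{-1/2}$, the maps of Example 3.1 tend to the identity in $C^1$, while the optimal maps have Lipschitz constants of order $\sqrt n$.

### 3.4. The $L^2$ model.

We turn to the second model of [BFV25, Section 3.3.2]. As in their algorithm, momenta have zero sum and translations are free. A control is *carried by $X$* if $\Gamma_t=\sum_ip_i(t)\delta_{\psi_t(x_i)}$ with $\sum_ip_i(t)=0$. The density of $\Gamma_t$ with respect to $\psi_{t\#}\mu_X$ has squared $L^2$ norm $n\sum_i|p_i|^2$, so the energy is
$$\mathcal E=\int_0^1\Big(\langle\Gamma_t,K\star\Gamma_t\rangle+n\sum_i|p_i(t)|^2\Big)dt .$$
Let $\mathcal E_*$ be its infimum over exact matchings carried by $X$.

**Theorem 3.5.** *For the clouds of Example 3.1,*
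$$\log^2(N/48)\le\mathcal E_*\le C\log^2n .$$
*Every accurate control carried by $X$ with $\mathcal E\le2\mathcal E_*$ satisfies $\Lambda\ge c\sqrt{N/\log n}$.*

*Proof.* The first term of $\mathcal E$ is nonnegative because $K$ is conditionally positive definite. Cauchy–Schwarz then gives $\mathcal E\ge T^2$. By assertion 2 of Theorem 3.2, it suffices to prove the upper bound on $\mathcal E_*$.

Give momentum $-e_1/(2m)$ to the $m$ points $o_j$ with $j\le0$, and $e_1/(2m)$ to the $m$ points with $j>m$. Keep these momenta attached to the points for a time $5\log m$. The points solve a Lipschitz system, remain on the axis and keep their order. We have $|\Gamma_t|_{TV}=1$ and $n\sum_i|p_i|^2=5/2$.

The field is parallel to $e_1$. Its slope on the axis lies in $[0,1]$, and equals $1$ between the two groups. The image $X'$ of $X$ therefore has all gaps at least $\ell=m^5r$, and diameter at most $3/m$.

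Let $Y'$ be the image of $Y$ under the same flow. A displaced point follows a curve $o_j(t)+b_j(t)e_1+\varepsilon re_2$, with $b_j(0)=0$. As $o_j(t)$ stays at distance at least $\ell$ from the atoms of $\Gamma_t$, which lie on the axis,
$$|v_t(o_j(t)+\varepsilon re_2)-v_t(o_j(t))|\le r^2/\ell .$$
Thus $|\dot b_j|\le|b_j|+r^2/\ell$, and $|b_j|\le m^5r^2/\ell=r$. It follows that $|y_i'-x_i'|\le2r$ for all $i$.

Now move linearly from $X'$ to $Y'$ in unit time. The intermediate clouds have gaps at least $\ell/2$ between abscissae. They are $2m^{-5}$-needles, and the velocities satisfy $[u]\le8m^{-5}$. Lemma 2.3 realizes this motion with momenta on the landmarks and $|\Gamma_t|_{TV}\le80m^{-4}$. Hence $n\sum_i|p_i|^2\le C$. Finally, reverse the first flow to go from $Y'$ to $Y$.

The cloud has bounded diameter throughout, so $\langle\Gamma_t,K\star\Gamma_t\rangle\le C|\Gamma_t|_{TV}^2\le C$. The integrand of $\mathcal E$ is thus bounded during a total time $10\log m+1$. Rescaling time to $[0,1]$ gives $\mathcal E\le C\log^2n$. ∎

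## 4. Randomly perturbed clouds.

Example 3.1 has two widely separated scales. In this section, we show that logarithmic cost and large distortion along the flow also occur for ordinary clouds. For a tuple $Z$, put $\operatorname{len}(Z)=\sum_{i<n}|z_{i+1}-z_i|$.

**Theorem 4.1.** *Let $X$ be any cloud, with minimal distance $r$, and let $h=\operatorname{len}(X)/(n-1)$. Fix a unit vector $\theta$ and $0<\varepsilon\le r/(10h)$. Set*
$$y_i=x_i+\sigma_i\,\varepsilon h\,\theta,$$
*where the $\sigma_i$ are independent uniform signs. With probability at least $1-Cn2^{-n/2}$, every control with $W_1(\psi_{1\#}\mu_X,\mu_Y)\le\varepsilon h/100$ satisfies*
$$\min(e^T,\Lambda^2)\ge\frac{c\,n\varepsilon}{(1+T)^3\log^4n}.$$

A cubic grid can be ordered so that $h=r$, and then every $\varepsilon\le1/10$ is allowed. For any $X$, disjoint bumps give an isotopy from $X$ to $Y$ whose differentials are within $2/5$ of the identity.

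**Corollary 4.2.** *Suppose also that $X\subset\overline B(0,1/2)$. On the same event,*
$$\log(n\varepsilon)-7\log\log n-C\le d_{TV}(X,Y)\le C\log n .$$
*Every exact matching of cost at most $2d_{TV}(X,Y)$, and every minimizer of $E^\beta$ for small enough $\beta$, satisfies*
$$\Lambda\ge c\,\frac{\sqrt{n\varepsilon}}{\log^{7/2}n}.$$

*Proof.* Theorem 2.1 applies with $D\le5/4$ and gives the upper bound. With Lemma 1.2, it shows that the controls in question have $T\le C\log n$ and the required accuracy. Theorem 4.1 then gives both lower bounds. ∎

To prove Theorem 4.1, we show that flows violating its conclusion have descriptions too short to encode $n$ random signs.

### 4.1. Flows of unit cost.

**Lemma 4.3.** *Let $\phi$ be the final map of a control of cost at most one. For any finite family of cubes $Q$ of a grid of side $a$, there are polynomial maps $P_Q$ of degree at most $d+1$ such that*
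$$\sum_Q\sup_Q|\phi-P_Q|\le Ca .$$

*Proof.* Fix $Q$, let $o(t)$ be the trajectory of its center, and put $\rho=\sqrt d\,a/2$. Let $U_t=\overline B(o(t),6\rho)$. In the frame of $o(t)$, the momentum outside $U_t$ generates the field
$$F_t(u)=-\int_{U_t^c}\big(|o(t)+u-z|-|o(t)-z|\big)\,d\Gamma_t(z).$$
It vanishes at $0$ and is $|\Gamma_t|_{TV}$-Lipschitz. Its flow $\Psi_t$ is therefore $e$-Lipschitz and maps $\overline B(0,\rho)$ into $B(0,3\rho)$. On the latter ball, $F_t$ is smooth. Setting
$$J_k=\int_0^1\!\!\int_{U_t^c}|z-o(t)|^{-k}\,d|\Gamma_t|(z)\,dt,$$
we have $\int_0^1\sup_{B(0,3\rho)}\|D^kF_t\|\,dt\le CJ_{k-1}$ for $1\le k\le d+2$. Hölder's inequality gives $J_iJ_k\le J_0J_{i+k}\le J_{i+k}$.

We claim that $\|D^k\Psi_t\|\le CJ_{k-1}$ on $\overline B(0,\rho)$ for $2\le k\le d+2$. Indeed, $D^k\Psi_0=0$, and $\partial_tD^k\Psi_t-DF_t\,D^k\Psi_t$ is a sum of terms
$$D^jF_t\,[D^{k_1}\Psi_t,\dots,D^{k_j}\Psi_t],\qquad j\ge2,\quad k_1+\dots+k_j=k .$$
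By induction, the time integral of the norm of each term is at most
$$CJ_{j-1}\prod_{k_i\ge2}J_{k_i-1}\le CJ_{k-1}.$$
Grönwall's lemma proves the claim. Hence $\Psi_1$ is within $C\rho^{d+2}J_{d+1}$ of its Taylor polynomial of degree $d+1$ on $\overline B(0,\rho)$.

For $x\in Q$, the curve $u(t)=\psi_t(x)-o(t)$ satisfies $|\dot u-F_t(u)|\le e\rho\,|\Gamma_t|(U_t)$. Thus
$$|u(1)-\Psi_1(u(0))|\le e^2\rho\int_0^1|\Gamma_t|(U_t)\,dt .$$
Adding the two errors, we obtain a polynomial $P_Q$ with
$$\sup_Q|\phi-P_Q|\le Ca\int_0^1\!\!\int\min\Big(1,\frac a{|z-o(t)|}\Big)^{d+1}d|\Gamma_t|(z)\,dt .$$
At every time, the trajectories of the different centers are $a/e$-separated. Since $d+1>d$, the sum of the integrands over $Q$ is bounded by a constant. ∎

**Proposition 4.4.** *Let $Z\in(\mathbb R^d)^n$ and $1\le k\le n$. There is a set $\mathcal N_k(Z)$ of at most $\exp(Cn\log^2n/k)$ tuples, depending on $Z$ only up to translation, with the following property. For every final map $\phi$ of a control of cost at most one, some translate $Z'$ of a tuple in $\mathcal N_k(Z)$ satisfies*
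$$\sum_i|\phi(z_i)-z_i'|\le\frac{Ck^2}n\operatorname{len}(Z).$$

*Proof.* Put $L=\operatorname{len}(Z)$. The case $L=0$ is trivial. Otherwise, take a grid of half-open cubes of side $a=kL/n$, with a vertex at $z_1$. The polygonal path through $Z$ splits into $\lceil n/k\rceil$ arcs of length at most $a$, so it meets at most $Cn/k$ cubes.

Subdivide dyadically each cube containing more than $k$ of the $z_i$, counted with multiplicity, and stop at generation $j_0=\lceil\log_2n\rceil$. At most $n/k$ cubes are subdivided in each generation. We end with at most $C(n/k)\log n$ occupied cubes, which do not depend on $\phi$.

Apply Lemma 4.3 to the final cubes of each generation. Those of generation $j<j_0$ contain at most $k$ points, and the others at most $n$. The sum of the errors at the $z_i$ is therefore at most
$$C\sum_{j<j_0}k\,2^{-j}a+Cn\,2^{-j_0}a\le Cka .$$

Since $\phi$ is $e$-Lipschitz and $a\le L$, we have $|P_Q-\phi(z_1)|\le CL$ on $Q$. The polynomial maps satisfying this bound form a ball in a normed space of bounded dimension. This ball has an $(a/n)$-net of at most $n^C$ elements for the supremum norm on $Q$.

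Let $\mathcal N_k(Z)$ consist of the tuples obtained by choosing one element of the net for each cube and evaluating it at the points of that cube. Its size is as stated. Rounding each $P_Q-\phi(z_1)$ to the net adds a total error of at most $a$. Translating by $\phi(z_1)$ gives $Z'$. ∎

### 4.2. Proof of Theorem 4.1.

**Step 1: an exceptional event.** For an integer $R\ge1$, put $k=\lceil C_1R\log^2n\rceil$, and suppose that $k\le n$. Starting from $Z^0=X$, choose successively a translate $Z^l$ of a tuple in $\mathcal N_k(Z^{l-1})$, for $l=1,\dots,R$. If $C_1$ is large enough, there are at most $2^{n/4}$ possible tuples $Z^R$ up to translation.

Call a sign vector *$R$-exceptional* if $W_1(\mu_{Z^R},\mu_Y)\le\varepsilon h/50$ for one of these tuples. The barycenter of $Z^R$ is then within $2\varepsilon h$ of that of $X$. Rounding this barycenter to an $(\varepsilon h/50)$-net, we obtain a fixed list of at most $C2^{n/4}$ measures. Every $R$-exceptional $\mu_Y$ is within $\varepsilon h/25$ of one of them in $W_1$.

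The $2n$ points $x_i\pm\varepsilon h\theta$ are $2\varepsilon h$-separated. Sign vectors differing in $H$ places therefore give measures at distance at least $2\varepsilon hH/n$. So the sign vectors associated with one measure of the list lie in a Hamming ball of radius $n/25$. Such a ball has at most $2^{n/4}$ elements, because the binary entropy of $1/25$ is less than $1/4$.

A sign vector is thus $R$-exceptional with probability at most $C2^{-n/2}$. There are at most $n$ values of $R$ with $k\le n$. Outside an event of probability $Cn2^{-n/2}$, the sign vector is exceptional for none of them.

**Step 2: approximating a flow.** Consider a control with the accuracy stated in the theorem. Put $G=\min(e^T,\Lambda^2)$ and $R=\lfloor T\rfloor+1$, and define $k$ as above. Suppose that
$$C_2\,GRk^2\le n\varepsilon/100, \tag{4.1}$$
where $C_2\ge1$ is fixed below. Since $\varepsilon\le1/10$, this implies $k\le n$. We show that the sign vector is $R$-exceptional.

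Divide $[0,1]$ into $R$ intervals $[t_{l-1},t_l]$ of cost at most one. Let $Z^0=X$, and let $Z^l$ approximate $\psi_{t_{l-1},t_l}(Z^{l-1})$ as in Proposition 4.4. Write
$$\lambda(s,t)=\max(1,\operatorname{Lip}\psi_{s,t}),\qquad E_j=\sum_i|z_i^j-\psi_{t_j}(x_i)| .$$
Transporting each error by the true flow gives
$$E_j\le\frac{Ck^2}n\sum_{l=1}^j\lambda(t_l,t_j)\operatorname{len}(Z^{l-1}).$$
Moreover, by the triangle inequality and (1.2),
$$\operatorname{len}(Z^{l-1})\le\lambda(0,t_{l-1})\,nh+2E_{l-1},\qquad\lambda(0,t_{l-1})\,\lambda(t_l,t_j)\le G .$$
If $E_0,\dots,E_{j-1}\le nh$, these estimates yield $E_j\le C_2GRk^2h$ for a suitable constant $C_2$. By (4.1), this is at most $n\varepsilon h/100\le nh$. Since $E_0=0$, induction gives $E_R\le n\varepsilon h/100$. Hence $W_1(\mu_{Z^R},\mu_Y)\le\varepsilon h/50$, as claimed.

Outside the event of Step 1, (4.1) therefore fails for every control with the stated accuracy. As $k\le CR\log^2n$ and $R\le1+T$, we obtain
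$$G\,(1+T)^3\log^4n\ge c\,n\varepsilon .\qquad∎$$
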